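\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\renewcommand{\S}{\mathcal S}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\bd}{\mathrm{bd}}

\begin{document}
\title{Optimal near-independence for knapsack-partition rounding,\\ and a tight ratio for multi-knapsack median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harris, Pensyl, Srinivasan and Trinh round a partition system down to $O(t)$ fractional entries while keeping $m$ knapsack constraints exact. Compared with independent rounding, the chance of missing a given set grows by $O(m^2/t)$. We reduce this error to $O(m/t)$, put it in multiplicative form, and show that the new order is optimal. The additive budget violation in their polynomial-time multi-knapsack clustering algorithms then falls from $\tilde O(m)$ to $\tilde O(\sqrt m)$.

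We also lower their ratios for knapsack median, $1+\sqrt3+\gamma$ for one knapsack and $3.25+\gamma$ for several, to $1+2/e+\gamma$ for any number of knapsacks. The constant $1+2/e$ is best possible. The algorithm uses $\tilde O(m^2/\gamma^3)$ extra facilities, and its running time is polynomial in the input size, $m$ and $1/\gamma$.
\end{abstract}

\section{Introduction}
A multi-knapsack clustering instance has facilities $\F$, clients $\C$, a metric $d$, and a non-negative $m\times|\F|$ matrix $M$ with columns $M(i)$. We must open a set $\S\subseteq\F$ with $M(\S)=\sum_{i\in\S}M(i)\le\vec1$. The \emph{median} objective is $\cost(\S)=\sum_jd(j,\S)$, and the \emph{center} objective is $\max_jd(j,\S)$. The rows of $M$ may, for example, cap the number of centers taken from each of $m$ overlapping demographic groups.

With several knapsacks some violation is unavoidable. Following Harris, Pensyl, Srinivasan and Trinh \cite{HPST}, we call $\S$ a \emph{$q$-additive pseudo-solution} if each constraint holds once its $q$ heaviest facilities are left out. We call it an \emph{$\epsilon$-multiplicative pseudo-solution} if $M(\S)\le(1+\epsilon)\vec1$. We improve both the rounding theorem of \cite{HPST} and the clustering theorems that it supports.

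\subsection{Rounding and near-independence}
A \emph{knapsack-partition system} consists of a partition $\G$ of a set $U$ into blocks, a real $m\times|U|$ matrix $M$, and a vector $y\in[0,1]^U$ with $y(G)=1$ for each block $G$. If each block selects one item independently according to $y$, then a set $W\subseteq U$ is missed with probability
$$Q(W,y)=\prod_{G\in\G}\bigl(1-y(W\cap G)\bigr).$$
The KPR algorithm of \cite{HPST} produces a vector $\tilde Y$ with $M\tilde Y=My$ and at most $2t$ fractional entries. Its analysis gives $\E[Q(W,\tilde Y)]\le Q(W,y)+O(m^2/t)$. If $W$ meets only $d$ blocks and $t>10000md$, it also gives the factor $e^{O(m^2d^2/t)}$. One inequality strengthens both bounds.

\begin{theorem}\label{thm:round}
For $t\ge2000m$, an expected-polynomial-time algorithm has all the structural guarantees of KPR and satisfies, for every $W\subseteq U$,
$$\E[Q(W,\tilde Y)]\le Q(W,y)\,e^{O(m/t)\cdot y(W)}.$$
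No rounding with these structural guarantees can replace $O(m/t)$ by $o(m/t)$.
\end{theorem}

So the additive error becomes $O(m/t)$, and the factor becomes $e^{O(md/t)}$ with no restriction on $d$. The algorithm uses a block version of the sub-isotropic walks of Bansal and Garg \cite{BG} and Bansal \cite{Bansal}. Those papers prove tail bounds with a constant-factor loss in the exponent. Here the loss must vanish with $m/t$, also for events of very small probability. We achieve this with a product potential and phases in which no entry more than doubles.

\subsection{Clustering results}
For the median objective, \cite{HPST} obtains ratio $1+\sqrt3+\gamma$ with additive violation $O(1/\gamma)$ when $m=1$. For general $m$ it obtains ratio $3.25+\gamma$ with violation $\tilde O(m/\sqrt\gamma)$. We prove the following.

\begin{theorem}\label{thm:median}
Let $\gamma,\epsilon\in(0,1)$. For multi-knapsack median, an $O(m^2\gamma^{-3}\log^2\frac2\gamma)$-additive pseudo-solution of cost at most $(1+2/e+\gamma)\OPT$ can be found in expected time $\mathrm{poly}(n,m,1/\gamma)$. An $\epsilon$-multiplicative pseudo-solution with the same cost bound can be found in expected time $n^{\tilde O(m^3/(\epsilon\gamma^3))}$.
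\end{theorem}

For $k$-median, ratios below $1+2/e$ are NP-hard \cite{JMS,Feige}, and a constant additive violation can be removed at arbitrarily small loss \cite{LS}. So the ratio is optimal already for $m=1$.

The closest earlier work concerns $k$-median, that is, one knapsack with unit weights. Ratio $2+\gamma$ was reached by Cohen-Addad et al.\ \cite{CGLSS}. It was reached again by Byrka et al.\ \cite{BGH}, who repeatedly open a random facility and erase fractional mass near it. Ratios below $2$ appear in \cite{BCF,BGH2}, and an OpenAI preprint \cite{OAI} gives $1+2/e+\gamma$ for each fixed $\gamma$. Related roundings meet arbitrary opening costs in expectation \cite{HMM}.

We use the process of \cite{BGH}, including its device of opening extra facilities in order to split large updates. From \cite{OAI} we take three ideas: erasure that tapers with distance, a potential whose coefficient depends on time and on surviving mass, and continued tracking of a client's cheaper facilities after one of its facilities opens. We need a variant with fractional erasure, so we prove the cost bound in full. The main new step is the simultaneous control of $m$ arbitrary knapsacks. We measure the error in a norm derived from the cheap LP solutions. This keeps the error so small that mixing in a $\gamma$-fraction of one such solution cancels it.

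If a smaller violation is preferred, Theorem~\ref{thm:round} gives the following.

\begin{theorem}\label{thm:sqrt}
Let $\gamma\in(0,1)$. In expected time $\mathrm{poly}(n,m,1/\gamma)$ one can find an $O(\sqrt{(m/\gamma)\log(2m/\gamma)})$-additive pseudo-solution $\S$ such that:
\begin{enumerate}
\item[(a)] for multi-knapsack median, $\cost(\S)\le(3.25+\gamma)\OPT$;
\item[(b)] for multi-knapsack center, each client has $d(j,\S)\le3\,\OPT$ and $\E[d(j,\S)]\le(1+2/e+\gamma)\OPT$.
\end{enumerate}
\end{theorem}

For the guarantee in (b), \cite{HPST} has violation $\tilde O(m/\sqrt\gamma)$ in polynomial time, and needs time $n^{\tilde O(m^2/\gamma)}$ to reach $\tilde O(\sqrt m)$.

\subsection{Notation}
We write $n=|\F\cup\C|$ and $y(W)=\sum_{i\in W}y_i$. The indicator of a predicate $\psi$ is $[[\psi]]$, the indicator vector of a set $X$ is $1_X$, and $e_i=1_{\{i\}}$. We let $a_+=\max(a,0)$. For $\mathcal D\subseteq\G$, the set $W\wedge\mathcal D$ is the part of $W$ lying in blocks of $\mathcal D$. For $p\in\mathbb R_{\ge0}^\F$, $\cost(p)$ is the least cost of a fractional assignment with $\sum_ix_{ij}=1$ and $0\le x_{ij}\le p_i$; it is convex in $p$. Running times are stated for exact real arithmetic and exact solution of linear and semidefinite programs, and they suppress polynomial factors in the input length.

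\subsection{Organization}
Sections~\ref{sec:round}, \ref{sec:full} and \ref{sec:median} prove Theorems~\ref{thm:round}, \ref{thm:sqrt} and \ref{thm:median}, respectively. Section~\ref{sec:median} can be read on its own. One numerical inequality is deferred to the appendix.

\section{Rounding knapsack-partition systems}\label{sec:round}
If block $G$ has $f_G$ fractional entries, let $T(y)=\sum_G(f_G-1)_+$. Our algorithm is below. The subroutine \textsc{Walk} is given in Lemma~\ref{lem:walk}, and the last line is the intra-block step of \cite{HPST}.

\begin{algorithm}[H]
\caption{$\textsc{PhasedRound}(\G,M,y,t)$}
\begin{algorithmic}[1]
\WHILE{$T(y)>t$}
\STATE In each block, form $\lfloor f_G/2\rfloor$ disjoint pairs of fractional entries. Let $N$ be the number of pairs.
\STATE For $\lambda\in[-1,1]^N$, define $y^\lambda$ by moving mass $\lambda_Py_i$ from $i$ to $i'$ in each pair $P=(i,i')$, where $y_i\le y_{i'}$.
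\STATE Draw $\lambda$ by \textsc{Walk}, with pairs grouped by block, subject to $My^\lambda=My$ and $\sum_P\lambda_P=0$.
\STATE $y\gets y^\lambda$
\ENDWHILE
\STATE For each block $G$ in turn, move the entries in $G$ by an unbiased walk to a vertex of $\{y'\ge0:y'(G)=1,\ My'=My\}$, keeping the other entries fixed. Return the result.
\end{algorithmic}
\end{algorithm}

\subsection{Formal results}
\begin{theorem}\label{thm:formal}
Let $\theta=2000m/t\le1$. The output $\tilde Y$ satisfies:
\begin{enumerate}
\item[(E1)] $\E[Q(W,\tilde Y)]\le Q(W,y)e^{\theta y(W)}$ for all $W\subseteq U$;
\item[(E2)] $\E[\tilde Y]=y$;
\item[(E3)] $\tilde Y\ge0$ and $\tilde Y(G)=1$ for all blocks $G$;
\item[(E4)] $M\tilde Y=My$;
\item[(E5)] $\tilde Y$ has at most $2t$ fractional entries;
\item[(E6)] each block has at most $m+1$ of them.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For $W\subseteq U$, and $\mathcal D\subseteq\G$ with $|\mathcal D|=d$:
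\begin{enumerate}
\item[(a)] $\E[Q(W,\tilde Y)]\le Q(W,y)+Q(W\wedge\mathcal D,y)\,(e^{\theta(d+1)}-1)$;
\item[(b)] $\E[Q(W,\tilde Y)]\le\min\{Q(W,y)^{1-\theta},\ Q(W,y)+\theta\}$;
\item[(c)] if $W=W\wedge\mathcal D$, then $\E[Q(W,\tilde Y)]\le Q(W,y)e^{\theta d}$.
\end{enumerate}
\end{corollary}
Part (a) is \cite[Theorem 3.1]{HPST} with the exponent $O((d+1)^2m^2/t)$ replaced by $O((d+1)m/t)$.
\begin{proof}
Let $a$ be the mass of $W$ outside $\mathcal D$. Then $y(W)\le d+a$ and $Q(W,y)\le Q(W\wedge\mathcal D,y)e^{-a}$. Since $e^{\theta a}-1\le\theta e^a$, we have $e^{-a}(e^{\theta(d+a)}-1)\le e^{\theta d}-1+\theta$. This gives (a), and for $d=0$ it gives the additive bound in (b). The remaining claims follow from $Q(W,y)\le e^{-y(W)}$ and $y(W\wedge\mathcal D)\le d$.
\end{proof}

\subsection{A walk in the cube}
Suppose the coordinates are partitioned into groups. For a matrix $\Sigma$, let $\bd(\Sigma)$ be the matrix obtained by zeroing all entries between different groups. For singleton groups, the next statement is essentially in \cite{BG}.

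\begin{proposition}\label{prop:sdp}
If $\mathcal L\subseteq\mathbb R^{N'}$ has codimension at most $r<N'$, then some $\Sigma\succeq0$ with trace one and range in $\mathcal L$ satisfies $(1-r/N')\Sigma\preceq\bd(\Sigma)$.
\end{proposition}
\begin{proof}
Let $\rho=1-r/N'$. If no such $\Sigma$ exists, then separation gives $Z\succeq0$ with $\rho\,x^TZx>x^T\bd(Z)x$ for all unit vectors $x\in\mathcal L$. After a perturbation, $Z\succ0$. The matrix $\bd(Z)^{-1/2}Z\,\bd(Z)^{-1/2}$ is positive definite with trace $N'$. It also has at least $N'-r$ eigenvalues larger than $1/\rho$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $A$ be an $r\times N$ matrix with $0<\beta=8r/N\le1/2$. In expected polynomial time one can sample $\lambda\in[-1,1]^N$ with $\E[\lambda]=0$, $A\lambda=0$, and at least $3N/4$ entries equal to $\pm1$, so that the following holds. If $u_G$ is a linear form in the coordinates of group $G$, and $\omega_G=\|u_G\|_1\le1$, then
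$$\E\Bigl[\prod_G(1+u_G(\lambda))\Bigr]\le\exp\Bigl(3\beta\sum_G\omega_G\Bigr).$$
\end{lemma}
\begin{proof}
Start at $\lambda=0$. While $N'>N/4$ coordinates lie in $(-1,1)$, apply Proposition~\ref{prop:sdp} to the kernel of $A$ on those coordinates. A semidefinite program finds $\Sigma$, and $(1-\beta/2)\Sigma\preceq\bd(\Sigma)$. Choose a uniformly random one of the $N'$ columns of $\Sigma^{1/2}$, multiply it by $\pm\varsigma$ with a random sign, and add the resulting vector $\delta$ to $\lambda$. Here $\varsigma\le\varsigma_0=\beta^2/(4\sqrt N)$ is the largest value for which all outcomes stay in the cube.

A step with $\varsigma<\varsigma_0$ fixes a coordinate with probability at least $1/(2N)$. Any other step raises $\|\lambda\|_2^2$ by at least $\varsigma_0^2/N$ in expectation. So the expected number of steps is polynomial. Only the product bound remains.

Let $a_G=1+\beta\omega_G+u_G(\lambda)$, so that $\beta\le a_G\le1+2\omega_G$. We claim that $\Psi=\prod_Ga_G^{1-\beta}$ is a supermartingale. For one step, put $\xi_G=u_G(\delta)/a_G$, $X=\sum\xi_G$ and $Y=\sum\xi_G^2$. Then $\sum|\xi_G|\le\|\delta\|_1/\beta\le\beta/4$, and the choice of $\Sigma$ gives $(1-\beta/2)\E[X^2]\le\E[Y]$.

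We have $\ln(1+\xi_G)\le\xi_G-(1-\beta/4)\xi_G^2/2$ and $\cosh x\le e^{x^2/2}$. So, after averaging over the sign, $\Psi$ is multiplied by at most $e^Z$, where
$$Z=\tfrac{1-\beta}2\bigl[(1-\beta)X^2-(1-\beta/4)Y\bigr].$$
Since $|Z|\le\frac{1-\beta}2(X^2+Y)\le\beta^2/16$, we get
$$\E[e^Z]-1\le\E[Z+Z^2]\le\tfrac{1-\beta}2\Bigl[(1-\beta+\tfrac{\beta^2}{16})\E[X^2]-(1-\tfrac\beta4-\tfrac{\beta^2}{16})\E[Y]\Bigr]\le0.$$
This proves the claim. Initially $\Psi\le e^{\beta\sum\omega_G}$, and at the end $\prod(1+u_G)\le\prod a_G\le\Psi e^{2\beta\sum\omega_G}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}
Every $y^\lambda$ satisfies (E3). Properties (E2), (E4), (E5) and (E6) follow directly from the algorithm. The last line preserves $\E[Q]$, since $Q$ is affine in each block.

Consider a phase with $T=T(y)>t$. It has $N\ge T/2$ and $r=m+1$, so $\beta\le32m/T$. As $\sum_P\lambda_P=0$, at most $N/2$ entries of $\lambda$ equal $-1$. Hence at least $N/4$ equal $+1$, and each of them zeroes an entry of $y$. Thus $T(y^\lambda)\le7T/8$.

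For $c\in[0,1]$, the function $\varphi_c(\ell)=\ell e^{c(1-\ell)}$ is concave on $[0,1]$, and $0\le\varphi_c'/\varphi_c\le1/\ell$. Let $\ell_G=1-y(W\cap G)$ and
$$Q_c(y)=\prod_G\varphi_c(\ell_G)=Q(W,y)e^{cy(W)}.$$
A value $\ell_G=0$ stays zero, so assume all $\ell_G>0$. The change in $\ell_G$ is a linear form in $\lambda$ that keeps $\ell_G$ in $[0,1]$ on the whole cube. Its $1$-norm is therefore at most $\min(\ell_G,1-\ell_G)$. By concavity, $Q_c(y^\lambda)\le Q_c(y)\prod_G(1+u_G(\lambda))$ for linear forms with
$$\|u_G\|_1\le\min\{1,(1-\ell_G)/\ell_G\}\le2(1-\ell_G).$$
Lemma~\ref{lem:walk} now gives $\E[Q_c(y^\lambda)]\le Q_{c+192m/T}(y)$.

Let $c_k=\frac{192m}t\sum_{i=0}^{k-1}(7/8)^i\le\theta$. By induction on $k$, a run started from a vector with $T(y)\le(8/7)^kt$ has $\E[Q(W,\tilde Y)]\le Q_{c_k}(y)$. This is (E1). \qed

\subsection{A matching lower bound}
The next result completes the proof of Theorem~\ref{thm:round}.
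\begin{proposition}
For $t\ge m$ there is a system in which any random vector satisfying (E2)--(E5) has a set $W$ with $y(W)=1$, $Q(W,y)=\frac14$ and $\E[Q(W,\tilde Y)]\ge\frac14+\frac m{32t}$.
\end{proposition}
\begin{proof}
Take $m$ classes, each with $k=\lceil4t/m\rceil$ blocks $\{i,\bar i\}$, and let $y\equiv1/2$. One knapsack per class fixes the sum of $\tilde Y_i$ over its unbarred items. In some class, the expected number of fractional blocks is at most $2t/m\le k/2$. There the variances of the $\tilde Y_i$ sum to at least $k/8$, while their total is constant. So some pair $i\ne i'$ has covariance at most $-1/(8(k-1))\le-m/(32t)$. Take $W=\{\bar i,i'\}$.
\end{proof}

\section{Finishing by independent selection: proof of Theorem~\ref{thm:sqrt}}\label{sec:full}
Let $Y$ select one item from each block, independently, according to $\tilde Y$. Then $\E[Q(W,Y)]=\E[Q(W,\tilde Y)]$. We use three facts from \cite{HPST}.
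\begin{itemize}
\item (Theorem 4.1 and its proof.) If $M\ge0$, $My\le\vec1$ and (E3)--(E5) hold, then $Y$ is an $O(\sqrt{t\log(m/\gamma)})$-additive pseudo-solution with probability at least $1-\gamma$.
\item (Section 6, based on \cite{CL}.) A median instance yields a system whose items are sets of at most two facilities. If $\E[Q(W,Y)]\le Q(W,y)+\delta\,Q(W\wedge\{G\},y)$ for all $W$ and $G$, then the selected facilities have expected cost at most $(3.25+O(\delta))\OPT$.
\item (Proposition 7.2.) A center instance yields a system with a set $F_j$ for each client, such that $Q(F_j,y)\le1/e$ and $d(j,\S)\le(1+2Q(F_j,Y))\OPT$.
\end{itemize}
Assume $\gamma\le1/2$, take $t=\lceil2000m/\gamma\rceil$, and apply Corollary~\ref{cor}(a),(b). Repeat until the additive bound holds; this multiplies expected distances by at most $1/(1-\gamma)$. For the median objective, an expected $O(1/\gamma)$ repetitions give a cost within a factor $1+\gamma$ of the bound on the mean. Rescaling $\gamma$ finishes the proof. \qed

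\section{A tight pseudo-approximation for multi-knapsack median}\label{sec:median}
Let $y^0\in[0,1]^\F$ be a fractional solution with assignment $x_{ij}$. Put $r_j=\sum_ix_{ij}d(i,j)$ and $\LP=\sum_jr_j$, and discard all facilities with $y^0_i=0$. We prove a rounding statement in which one exempt set serves all the knapsacks.

\begin{theorem}\label{thm:lp}
In expected time $\mathrm{poly}(n,m,1/\gamma)$ one can find $X\subseteq\S\subseteq\F$ with
$$\cost(\S)\le(1+2/e+\gamma)\LP,\qquad M(\S-X)\le My^0,\qquad|X|=O(m^2\gamma^{-3}\log^2\tfrac2\gamma).$$
\end{theorem}

An optimal LP solution subject to $My^0\le\vec1$ gives the first part of Theorem~\ref{thm:median}. For the second part, let $q^*$ be the bound on $|X|$, and call a facility big if one of its weights exceeds $\epsilon/q^*$. Guess the at most $mq^*/\epsilon$ big facilities of an optimum. Deduct their weights from the budgets, make them weightless, delete the other big facilities, and apply Theorem~\ref{thm:lp}.

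\subsection{The firing process}
Assume $\gamma\le1/3$. Time $\tau$ runs from $0$ to $\tau^*=\ln(1/\gamma)$. Define
$$s=e^{-\tau},\qquad\mu=\int_0^1ue^{-su}\,du=\frac{1-(1+s)e^{-s}}{s^2},\qquad\alpha=3-2e^{-s}-4\mu s.$$
As $s$ goes from $0$ to $1$, $\mu$ decreases from $1/2$ to $1-2/e$, and $d\alpha/d\mu=-2s$. Hence $\alpha\ge1$, and $\alpha+2\mu$ decreases from $2$ to $1+2/e$. With dots denoting derivatives in $\tau$,
\begin{equation}\label{eq:ode}
\dot\alpha=\alpha-1-2\mu s^2,\qquad2\dot\mu=\alpha-3+4\mu+4\mu s.
\end{equation}

The state consists of live mass $y$, a ledger $a\in\mathbb R_{\ge0}^\F$, an open set $O$, and an exempt set $X\subseteq O$. The \emph{strength} of facility $h$ is $g_h=y_h+[[h\in O]]$. For each $i$ we choose a radius $R_i\ge0$ and fractions $k_{ih}\in[0,1]$ such that:
\begin{enumerate}
\item[(K1)] $\sum_hg_hk_{ih}=1$;
\item[(K2)] if $k_{ih}>0$, then $d(i,h)\le R_i(1-\mu k_{ih})$;
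\item[(K3)] if $k_{ih}<1$, then $d(i,h)\ge R_i(1-\mu k_{ih})$.
\end{enumerate}
To do so, set $k_{ih}=\min\{1,(1-d(i,h)/R_i)_+/\mu\}$ and raise $R_i$ until (K1) holds. If the strength at distance zero from $i$ is already at least one, use instead $R_i=0$ and equal fractions on those facilities. For $g_h>0$, let
$$\Delta_h=\frac{y_h}{g_h}e_h-\sum_iy_ik_{ih}e_i.$$
By (K1), $\sum_hg_h\Delta_h=0$. Section~\ref{sec:error} fixes a Euclidean norm $\|\cdot\|$ and a threshold $\zeta$. Put $L_h=1$ if $\|M\Delta_h\|\le\zeta$, and $L_h=4\|M\Delta_h\|/\zeta$ otherwise.

\begin{algorithm}[H]
\caption{$\textsc{Fire}(y^0)$}
\begin{algorithmic}[1]
\STATE Set $y\gets y^0$, $a\gets0$ and $O\gets X\gets\{i_0\}$, for an arbitrary facility $i_0$.
\STATE Until time $\tau^*$, let each facility $h$ fire at its current rate $L_hg_h$.
\FOR{each firing, of a facility $h$}
\STATE Add $y_h/(g_hL_h)$ to $a_h$, and multiply each $y_i$ by $1-k_{ih}/L_h$.
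\STATE Add $h$ to $O$. If $L_h>1$, add it to $X$ as well.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A firing changes $a+y$ by $\Delta_h/L_h$, so $a+y$ is a martingale. By (K1), $\E[y]=e^{-\tau}y^0$. Every $h\in O-X$ has $a_h\ge1$. We will see that the rates are polynomially bounded. So the process can be simulated by thinning a Poisson clock, and a potential with non-positive drift has non-increasing expectation.

\subsection{Connection cost}
Fix a client $j$. Write $d_i=d(i,j)$, $b=d(j,O)$ and $\bar x_i=x_{ij}y_i/y_i^0$. Its current fractional cost is
$$f_j=b-\sum_i\bar x_i(b-d_i)_+.$$

\begin{lemma}\label{lem:cost}
At every time, $\E[f_j]\le(1+2/e)r_j$.
\end{lemma}

The proof reduces to an inequality in three distances. For $u,v,w\ge0$ and a parameter $\nu$, define
\begin{align*}
\phi(u,v)&=\tfrac16(v-u)_++\tfrac23(v-2u)_+,\\
\Lambda_0&=\max\bigl\{(\alpha+2\nu-2)u-v+2\nu w+\phi(u,v),\ \ \nu(u+w)/4-2u\bigr\},\\
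\Lambda_1&=\max\bigl\{(\alpha+\mu+\nu-2)u-(1-\mu)v+\nu w+\phi(u,v),\ \ \mu(u+v)-2u\bigr\},\\
\Theta_\kappa(u,v,w)&=\max_{0\le\eta\le1}\Bigl\{\eta\Lambda_\kappa+\rho_\kappa(u+v)\frac{\eta(1-\eta)}{1-\mu\eta}\Bigr\}-\phi(u,v),\qquad\rho_0=\mu,\ \rho_1=\tfrac14,\\
\Gamma(u;v,w)&=\max_{\kappa\in\{0,1\}}\bigl\{\Theta_\kappa(u,v,w)+\Theta_\kappa(u,w,v)\bigr\}.
\end{align*}
Proposition~\ref{prop:three} shows that, for $z\in(0,1]$ and $\nu=\mu z$,
\begin{equation}\label{eq:three}
\Gamma(u;v,w)+\Gamma(v;u,w)+\Gamma(w;u,v)\le\frac{4\mu(z-s)^2}z(u+v+w).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For the analysis only, we keep a tracked set of facilities and a mode. Initially all facilities are tracked and the mode is $1$. Let $x$ be $\bar x$ restricted to the tracked set, $z=\sum x_i$, and $V=\sum x_id_i$. The potential is
$$\Phi=\begin{cases}(1-z)b+(\alpha+2\mu z)V&\text{in mode 1,}\\ b-\frac12\sum_ix_i(b-d_i)_+&\text{in mode 0.}\end{cases}$$
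Always $\Phi\ge f_j$, and initially $\Phi=(1+2/e)r_j$. We show that the drift of $\Phi$ is non-positive.

Mode $0$ is never left. There $\Phi=\int_0^b(1-z_r/2)\,dr$, where $z_r$ is the $x$-mass within distance $r$ of $j$. A facility within distance $r$ fires at rate at least $z_r$, which removes the integrand. The mass $z_r$ decays at rate $z_r$. So the drift at $r$ is at most $-z_r(1-z_r/2)+z_r/2\le0$. From now on, assume mode $1$ and $z>0$.

\textbf{Marked firings.} Mark a firing of $l$ with probability $x_l/(L_lg_l)$, so that marked firings of $l$ have rate $x_l$. After one occurs, switch to mode $0$ with probability $1/3$. Otherwise, stop tracking every $i$ with $2d_i>d_l$. The new value of $b$ is at most $d_l$, and $\alpha+2\mu\le2$. So the new potential has mean at most $d_l-\sum_ix_i(1-k_{il}/L_l)\phi(d_i,d_l)$. Marked firings thus contribute at most
\begin{equation}\label{eq:marked}
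V-z\Phi-\sum_{i,l}x_ix_l(1-k_{il}/L_l)\phi(d_i,d_l).
\end{equation}

\textbf{Unmarked firings.} Put
$$\sigma_{il}=d_i+d_l,\qquad\pi_i=(\alpha+2\mu z)d_i+2\mu V,\qquad c_i=\mu\sum_lx_l\sigma_{il}.$$
An unmarked firing of $h$ changes $\Phi$ by at most
$$\sum_i\frac{x_ik_{ih}}{L_h}\bigl(\min(b,d_h)-\pi_i\bigr)+\frac\mu{L_h^2}\sum_{i,l}x_ix_l\sigma_{il}k_{ih}k_{lh}.$$
By AM--GM, the last term is at most $\sum_ix_ic_ik_{ih}^2/L_h^2$. The rate of these firings is $L_h(g_h-x_h)+(L_h-1)x_h$, and $L_h>1$ implies $L_h\ge4$. So they contribute at most $\sum_ix_i(I_i+J_i)$, where
$$I_i=\sum_h(g_h-x_h)k_{ih}\bigl(\min(b,d_h)-\pi_i+c_ik_{ih}\bigr),\qquad J_i=\sum_lx_l\Bigl(1-\frac1{L_l}\Bigr)k_{il}\Bigl(d_l-\pi_i+\frac{c_i}4\Bigr).$$

Fix $i$. The weights $(g_h-x_h)k_{ih}$ are non-negative, and by (K1) they sum to $1-z+P$, where $P=\sum_lx_l(1-k_{il})$. Let $\kappa\in[0,1]$ be the mean of $k_{ih}$ under these weights (arbitrary if they vanish). Bound each minimum by the combination of $b$ and $d_h$ in the ratio $(1-z):P$. Then (K2) gives
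$$I_i\le(1-z)b+P\bigl(d_i+R_i(1-\mu\kappa)\bigr)+(1-z+P)(\kappa c_i-\pi_i).$$
This bound is affine in $\kappa$, so it holds for some $\kappa=\kappa_i\in\{0,1\}$. Let $\chi(\eta)=\mu\eta(1-\eta)/(1-\mu\eta)$. Since $d(i,l)\le\sigma_{il}$, (K3) gives $(1-k_{il})R_i\le\sigma_{il}(1-k_{il}+\chi(k_{il}))$. Substituting,
\begin{equation}\label{eq:row}
I_i\le(1-z)b-\pi_i+\sum_lx_l(d_i+\sigma_{il})+\sum_lx_l\bigl[k_{il}A_{il}+(1-\mu\kappa)\sigma_{il}\chi(k_{il})\bigr],
\end{equation}
where $A_{il}=\pi_i-d_i-\sigma_{il}+\kappa(\mu\sigma_{il}-c_i)$.

\textbf{Summing up.} First collect the time derivative $(\dot\alpha+2\dot\mu z)V$, the terms $V-z\Phi$ of \eqref{eq:marked}, and the first three terms of \eqref{eq:row} weighted by $x_i$. The terms in $b$ cancel. By \eqref{eq:ode}, the total is
\begin{equation}\label{eq:base}
V\bigl[\dot\alpha+2\dot\mu z+1-z(\alpha+2\mu z)-(\alpha+4\mu z)+3z\bigr]=-2\mu(z-s)^2V.
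\end{equation}
In the remaining terms, write $\eta=k_{il}$ and $\phi=\phi(d_i,d_l)$. The coefficient of $x_ix_l$ is at most
$$\eta\bigl[A_{il}+\max\{\phi,\ d_l-\pi_i+c_i/4\}\bigr]+(1-\mu\kappa)\sigma_{il}\chi(\eta)-\phi.$$
With $\nu=\mu z$ and $w=V/z$, we have $\pi_i=(\alpha+2\nu)d_i+2\nu w$ and $c_i=\nu(d_i+w)$. So the bracket is at most $\Lambda_\kappa$. As $\mu(1-\mu)\le1/4$, the coefficient is at most $\Theta_{\kappa_i}(d_i,d_l,V/z)$. This function is convex in its last argument. By Jensen's inequality and then \eqref{eq:three}, the remaining terms total at most
$$\frac1{2z}\sum_{i,l,h}x_ix_lx_h\Gamma(d_i;d_l,d_h)\le\frac1{6z}\cdot\frac{4\mu(z-s)^2}z\cdot3z^2V=2\mu(z-s)^2V.$$
This is cancelled by \eqref{eq:base}.
\end{proof}

\subsection{The knapsack error}\label{sec:error}
Set $\zeta=\gamma^2/(8m\tau^*)$ and $q=2+32m\tau^*/\zeta=O(m^2\gamma^{-2}\log^2\frac1\gamma)$. Define
\begin{align*}
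\mathcal P&=\{p\in[0,2]^\F:\ \cost(p+p')\le10\,\LP\text{ for some }p'\ge0\text{ with }p'(\F)\le q\},\\
B&=\{D\in\mathbb R^m:\ My^0+D\text{ and }My^0-D\text{ both lie in }M\mathcal P\}.
\end{align*}
Thus $B$ consists of the budget changes that cheap fractional solutions can realize in both directions. It is a symmetric polytope, and its support function $h_B(\lambda)=\max_{D\in B}\lambda(D)$ is computed by a linear program. It contains $\pm y^0_iM(i)$ for every $i$, so it spans the column space of $M$.

\begin{proposition}\label{prop:norm}
In polynomial time one can find a Euclidean norm on that space whose unit ball lies in $B$, and a list $\mathcal H$ of linear functionals, such that $h_B(\lambda)\le2m$ for $\lambda\in\mathcal H$ and $\|D\|\le\frac2{|\mathcal H|}\sum_{\lambda\in\mathcal H}|\lambda(D)|$ for all $D$.
\end{proposition}
\begin{proof}
We use the standard volume argument for John's ellipsoid. Let $k\le m$ be the dimension; the case $k=0$ is trivial. Start with an ellipsoid inside the convex hull of the vectors $\pm y^0_iM(i)$. Use coordinates in which the current ellipsoid is the unit ball. Let $\mathcal H$ be a $4$-wise independent family of $\mathrm{poly}(k)$ sign vectors. Over this family, $\lambda\cdot D$ has second moment $\|D\|^2$ and fourth moment at most $3\|D\|^4$. By H\"older's inequality, its mean absolute value is at least $\|D\|/\sqrt3$.

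If some $\lambda\in\mathcal H$ has $h_B(\lambda)>2k$, we obtain $D\in B$ with $\|D\|^2>4k$. Pass to the ellipsoid with squared support function $(1-\frac1{2k})\|\lambda\|^2+\frac1{2k}(\lambda\cdot D)^2$. It lies in $B$, and its squared volume is larger by a factor of at least $\frac52(1-\frac1{2k})^{k-1}\ge\frac54$. So the number of updates is polynomial.
\end{proof}

The process uses this norm. Points of $B$ have norm at most $4m$. Since $y\le y^0$ and $g_h\le2$, it follows that $g_h\|M\Delta_h\|\le4m(2n+1)$. This bounds the rates, as promised.

\begin{lemma}\label{lem:var}
At any time at which $\E[|X|]\le q$, we have $\E\bigl[\sum_hg_h\|M\Delta_h\|\bigr]\le8m$.
\end{lemma}
\begin{proof}
For a set $H$ of facilities with positive strength, let $p^H=a+y+\sum_{h\in H}g_h\Delta_h$. Its entries are
$$p^H_i=a_i+y_i\Bigl(1-\sum_{h\in H}g_hk_{ih}\Bigr)+[[i\in H]]\,y_i\ \ge0.$$
We claim that $\cost(p^H+1_X)\le5\sum_jf_j$ in every state.

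Fix $j$, and let $x$ be $\bar x$ restricted to $\{i:d_i<b\}$. Complete $x$ to a unit assignment $x'\le g$ by using the nearest open facility. The cost of $x'$ is $f_j$. Now move $x_ig_hk_{ih}$ of the assignment from $i$ to $h$, for all $i$ and all $h\in H$. An unopened $h$ gains at most $g_h=y_h$, and $p^H+1_X\ge1$ on $O$. So the new assignment is feasible for $p^H+1_X$.

For each $i$, compare the unit measures $(g_hk_{ih})_h$ and $x'$. Where the first is larger, $d(i,h)\le R_i$ by (K2). Where the second is larger, $k_{ih}<1$, so $d(i,h)\ge R_i/2$ by (K3). Hence
$$\sum_hg_hk_{ih}d(i,h)\le2\sum_hx'_hd(i,h)\le2(d_i+f_j).$$
The moves therefore add at most $\sum_i2x_i(d_i+f_j)\le4f_j$, which proves the claim.

Given a functional $\lambda$, take the random set $H=\{h:\lambda(M\Delta_h)>0\}$. By convexity and Lemma~\ref{lem:cost}, $\E[p^H]\in\mathcal P$, with witness $p'=\E[1_X]$. The complement of $H$ shows in the same way that $2y^0-\E[p^H]\in\mathcal P$. So $D=M(\E[p^H]-y^0)$ lies in $B$. Since $\sum_hg_h\Delta_h=0$,
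$$\E\Bigl[\sum_hg_h|\lambda(M\Delta_h)|\Bigr]=2\lambda(D)\le2h_B(\lambda).$$
Now average over $\lambda\in\mathcal H$.
\end{proof}

\begin{proposition}\label{prop:error}
At time $\tau^*$ we have $\E[|X|]\le q$, and $D=M(a+y-y^0)$ satisfies $\E[\|D\|]\le\gamma$.
\end{proposition}
\begin{proof}
The size of $X$ grows at rate at most $\frac4\zeta\sum_hg_h\|M\Delta_h\|$. So $\E[|X|]$ starts at $1$ and has slope at most $32m/\zeta$ while it is at most $q$. By continuity it never reaches $q$, and Lemma~\ref{lem:var} applies throughout. As $a+y$ is a martingale,
\[\E[\|D\|^2]=\int_0^{\tau^*}\E\Bigl[\sum_h\frac{g_h\|M\Delta_h\|^2}{L_h}\Bigr]d\tau\le8m\zeta\tau^*=\gamma^2.\qedhere\]
\end{proof}

\subsection{Repairing the solution: proof of Theorem~\ref{thm:lp}}
We need a version of the iterative rounding of Krishnaswamy, Li and Sandeep \cite{KLS} that loses nothing on facilities which are already open.

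\begin{lemma}\label{lem:kls}
Let $O\ne\emptyset$, $0\le x_{ij}\le y_i\le1$ and $z_j=\sum_ix_{ij}\le1$. In polynomial time one can find $S_1\subseteq S$ with $|S_1|\le2m$, $M(S-S_1)\le My$, and
$$\cost(O\cup S)\le\sum_j\Bigl[(1-z_j)d(j,O)+10\sum_ix_{ij}d(i,j)\Bigr].$$
\end{lemma}
\begin{proof}
Split facilities so that $x_{ij}\in\{0,y_i\}$. Let $\hat d_{ij}$ be $d(i,j)$ rounded up to a power of two, with zero unchanged. Start with $F_j=\{i:x_{ij}>0\}$, $b_j=d(j,O)$, and an empty family of disjoint \emph{anchor} sets. Find an optimal vertex $\hat y$ of the linear program
$$\min\ \sum_j\Bigl[\sum_{i\in F_j}5\hat d_{ij}\hat y_i+(1-\hat y(F_j))b_j\Bigr]$$
subject to $0\le\hat y\le1$, $M\hat y\le My$, $\hat y(F_j)\le1$ for all $j$, and $\hat y(A)=1$ for all anchors $A$.

Suppose some $\hat y(F_j)=1$, and let $\rho=\max_{i\in F_j}\hat d_{ij}$. If $F_j$ meets no anchor of radius at most $\rho$, delete the anchors it meets and make the current set $F_j$ an anchor of radius $\rho$. In either case, remove the facilities with $\hat d_{ij}=\rho$ from $F_j$, set $b_j=5\rho$, and solve again. The old point stays feasible with the same value, and $F_j$ shrinks.

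At the end, the vertex is determined by bounds, knapsacks and disjoint anchors. If it has $f$ fractional entries, then $f\le m+f/2$. Let $S$ be its support and $S_1$ its set of fractional entries. Every surviving anchor meets $S$. Every deleted anchor meets a later anchor of at most half its radius. So whenever $b_j$ was set to $5\rho$, we have $d(j,S)\le\rho+2(\rho+\rho/2+\cdots)=b_j$. Each client's term in the objective is thus a convex combination of upper bounds on $d(j,O\cup S)$. The initial value of the objective at $y$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Run \textsc{Fire}. Apply Lemma~\ref{lem:kls} to the final $O$ and $y$, where each client uses $\bar x$ restricted to $\{i:d_i<b\}$. Let $\F_1=O\cup S$ and $X_1=X\cup S_1$. Since $\E[\bar x_i]=\gamma x_{ij}$ at time $\tau^*$, Lemma~\ref{lem:cost} gives
$$\E[\cost(\F_1)]\le(1+2/e+10\gamma)\LP,\qquad M(\F_1-X_1)\le M(a+y)=My^0+D.$$
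If $D=0$, output $\F_1$. Otherwise $D/\|D\|\in B$, so a linear program finds $p\in\mathcal P$, with witness $p'$, such that $Mp=My^0-D/\|D\|$. Place $p'$ on weightless copies of the facilities, and add one knapsack that counts these copies. Apply Lemma~\ref{lem:kls} to an optimal assignment for $p+p'$, with $O=\{i_0\}$ and masses truncated at one. This gives $X_2\subseteq\F_2$ with
$$\cost(\F_2)\le100\,\LP,\qquad M(\F_2-X_2)\le My^0-D/\|D\|,\qquad|X_2|\le q+2m+3.$$

We combine the two solutions using the stars of Li and Svensson \cite{LS}. Treat $\F_1$ and $\F_2$ as disjoint, and let $M'$ be $M$ with the columns of $X_1$ and $X_2$ set to zero. For $i\in\F_1$, let $\mathrm{Star}(i)$ consist of the facilities of $\F_2$ whose nearest facility in $\F_1$ is $i$. Let $i(j)$ be the facility of $\F_1$ nearest to client $j$. Consider the linear program in $\xi\in[0,1]^{\F_1}$:
$$\min\ \sum_j\xi_{i(j)}d(j,\F_2)\quad\text{subject to}\quad\sum_i\bigl[(1-\xi_i)M'(i)+\xi_iM'(\mathrm{Star}(i))\bigr]\le My^0.$$
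The constant vector $\|D\|/(1+\|D\|)$ is feasible, so the optimum is at most $100\|D\|\LP$. An optimal vertex has at most $m$ fractional entries. Open $i$ if $\xi_i<1$, and open $\mathrm{Star}(i)$ if $\xi_i=1$. Exempt $X_1$, $X_2$, and the facilities with fractional $\xi_i$. The other open facilities weigh at most $My^0$.

Suppose $i(j)$ is closed. Then the facility of $\F_2$ nearest to $j$, or the center of its star, is open. So $d(j,\S)\le d(j,\F_1)+2d(j,\F_2)$. It follows that $\cost(\S)\le\cost(\F_1)+200\|D\|\LP$.

By Proposition~\ref{prop:error}, the expected cost is at most $(1+2/e+210\gamma)\LP$, and the expected number of exempt facilities is $O(q)$. By Markov's inequality, that number is $O(q/\gamma)$ with probability at least $1-\gamma$. Conditioned on this event, the expected cost is $(1+2/e+O(\gamma))\LP$. An expected $O(1/\gamma)$ repetitions give both bounds at once. Finally, rescale $\gamma$.
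\end{proof}

\subsection{How small can the violation be?}
The ratio of Theorem~\ref{thm:median} cannot be combined with the violation of Theorem~\ref{thm:sqrt} when cost is measured against the LP. This follows by copying the usual star gap instance for $k$-median.

\begin{proposition}
Let $m\ge2$. Suppose that every instance with $m$ knapsacks and a feasible LP has a $q$-additive pseudo-solution of cost at most $1.9$ times the LP value. Then $q\ge(m-1)/20$.
\end{proposition}
\begin{proof}
Take $m-1$ distant stars, each with $20N$ leaves and unit edges. Every vertex is a facility and every leaf is a client. One knapsack per star allows $19N$ of its leaves, and the last knapsack allows $(m-1)/20$ centers in total. Opening centers to extent $1/20$ and leaves to extent $19/20$ costs $N(m-1)$. A $q$-additive pseudo-solution closes at least $N-q$ leaves in each star and opens at most $(m-1)/20+q$ centers. So it costs at least $(N-q)(1.95(m-1)-q)$. Let $N\to\infty$.
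\end{proof}

We leave open whether the factor $m^2$ in Theorem~\ref{thm:median} can be reduced to $m$.

\appendix
\section{A technical lemma}
\begin{proposition}\label{prop:three}
Inequality \eqref{eq:three} holds for all $s,z\in(0,1]$ and $u,v,w\ge0$.
\end{proposition}
\begin{proof}
Let $\Xi$ denote its left side, and regard $(\alpha,\mu,\nu)$ as free parameters. Then $\Xi$ is convex in these parameters. It does not decrease when $\mu$, $\nu$, $\alpha+2\nu$ and $\alpha+\mu+\nu$ all weakly increase. We check three parameter points and then interpolate.

\textbf{Part I.} Let $K_1=(1.15,0.3,0.3)$, $K_2=(1,0.5,0.25)$ and $K_3=(1,0.5,0.5)$. We claim that $\Xi\le0$ at $K_1$ and $K_2$, and that $\Xi\le1.04(u+v+w)$ at $K_3$.

By symmetry, assume $u\le v\le w$. The planes $v=2u$, $w=2u$ and $w=2v$ cut this region into cones on which all values of $\phi$ are linear. On each cone, $\Xi$ is convex and positively homogeneous. So it suffices to check the extreme rays, which are the seven triples below. For $\omega\ge0$,
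$$\max_{0\le\eta\le1}\Bigl\{\eta\Lambda+\omega\frac{\eta(1-\eta)}{1-\mu\eta}\Bigr\}=\begin{cases}0&\text{if }\Lambda\le-\omega,\\ \Lambda&\text{if }\Lambda\ge\omega/(1-\mu),\\ \mu^{-2}\bigl(\sqrt{\omega+\mu\Lambda}-\sqrt{\omega(1-\mu)}\bigr)^2&\text{otherwise.}\end{cases}$$
This formula gives the table, in which each cell lists $\Gamma(u;v,w)$, $\Gamma(v;u,w)$ and $\Gamma(w;u,v)$, rounded up. Adding the three numbers in each cell proves the claim.
$$\begin{array}{c|c|c|c}
(u,v,w)&K_1&K_2&K_3\\ \hline
(0,0,1)&-0.14,\ -0.14,\ 0.01&-0.08,\ -0.08,\ 0&0.34,\ 0.34,\ 0.35\\
(0,1,1)&-0.80,\ 0.36,\ 0.36&-0.50,\ 0.18,\ 0.18&0.01,\ 1,\ 1\\
(1,1,1)&0,\ 0,\ 0&0,\ 0,\ 0&0.69,\ 0.69,\ 0.69\\
(0,1,2)&-1.12,\ 0.79,\ 0.24&-0.66,\ 0.37,\ 0.11&0.135,\ 1.834,\ 1.144\\
(1,1,2)&-0.01,\ -0.01,\ 0&-0.06,\ -0.06,\ 0&1.03,\ 1.03,\ 1.03\\
(1,2,2)&-0.33,\ 0.13,\ 0.13&-0.26,\ 0.08,\ 0.08&0.90,\ 1.41,\ 1.41\\
(1,2,4)&-1.52,\ 0.59,\ 0.11&-1.03,\ 0.19,\ 0.05&0.97,\ 2.69,\ 2.02
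\end{array}$$

\textbf{Part II.} Return to the actual parameters. At $s=3/4$ we have $\mu>0.308$ and $\alpha+2\mu<1.748$. So $\mu\le0.3$ implies $\alpha+2\mu\le1.75$. In that case $\Xi\le0$, by comparison with $K_1$.

Now let $\mu>0.3$ and $\lambda=5(\mu-0.3)\in(0,1]$. Since $d\alpha/d\mu=-2s$, $\alpha$ is a convex function of $\mu$. It equals $1$ at $\mu=0.5$ and is at most $1.15$ at $\mu=0.3$. Hence $\alpha\le1.15-0.15\lambda$. With $\lambda'=(\lambda-4(\mu-\nu))_+$, we get, coordinatewise,
$$(\alpha,\mu,\nu)\le(1-\lambda)K_1+(\lambda-\lambda')K_2+\lambda'K_3.$$
Thus $\Xi\le1.04\lambda'(u+v+w)$. Moreover, $4\mu(z-s)^2/z$ is non-negative and is at least $4\mu(1-s)^2-4(\mu-\nu)$. So it remains to show that $4\mu(1-s)^2\ge1.04\lambda$, or equivalently
$$\mu\,(0.3+2s-s^2)\le0.39.$$

The quadratic $s^2-1.285s+0.415$ has no real root, so $0.3+2s-s^2\le0.715(1+s)$. The alternating series $\mu=\sum_{k\ge0}\frac{(-s)^k}{k!(k+2)}$ gives $\mu\le\frac12-\frac s3+\frac{s^2}8-\frac{s^3}{40}$. Therefore
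$$\mu(1+s)\le\tfrac12+\tfrac s6-\tfrac{5s^2}{24}+\tfrac{s^3}{10}-\tfrac{s^4}{40}.$$
This polynomial is concave on $[0,1]$. At $s=0.6$ it has value $0.54336$ and slope in $(0,0.0031)$, so it is below $0.545$ throughout. Finally, $0.545\cdot0.715<0.39$.
\end{proof}

\end{document}
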